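# ON THE GAP ALONG APPROXIMATING CURVES OF HIERARCHICAL FIXED-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

Let $P$ and $Q$ be nonexpansive mappings in a Hilbert space, each having a fixed point. Moudafi and Maingé bounded the gap $Qx-Px$ at the fixed points of $tQ+(1-t)P$. We determine how far their estimate can be improved when the approximating curves are not assumed bounded. If these fixed points exist for all $t$, the gap is a continuous curve in a ball, identically zero or bounded away from zero, and in finite dimension it converges as $t\to0$. Conversely, once a copy of $\ell^2$ is added to the space, every continuous curve on $(0,1]$ in that ball which stays away from zero is followed by a gap, with any prescribed accuracy. Affine mappings obey a further restriction, but their gap can also diverge. For fixed $t$ and a suitable constant viscosity term, the gap and the rescaled size of the viscosity net, unless that net is constant, form a 1-Lipschitz curve in a hyperbolic half-space. With one added dimension, every such curve occurs up to a vanishing error, and exactly when $t=1/2$.

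## 1. Introduction

An approximation scheme for two conflicting requirements may escape to infinity while the discrepancy between them settles down. For alternating projections onto two closed convex sets, for instance, the difference between the two projected points converges even if the distance between the sets is not attained [3]. This note examines the same question for hierarchical fixed-point problems.

Let $C$ be a closed convex subset of a real Hilbert space $\mathcal H$, and let $P,Q:C\to C$ be nonexpansive. Denote by $S$ the solution set of the problem

$$\text{find }\tilde x\in\operatorname{Fix}P\quad\text{such that }\langle\tilde x-Q\tilde x,x-\tilde x\rangle\ge0\quad\forall x\in\operatorname{Fix}P.\tag{1.1}$$

With $P_t=tQ+(1-t)P$ and a contraction $f:C\to C$, Moudafi and Maingé [10] approach (1.1) through

$$x_t=P_tx_t,\qquad x_{t,s}=sf(x_{t,s})+(1-s)P_tx_{t,s},\qquad t,s\in(0,1).\tag{1.2}$$

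If $\operatorname{Fix}P_t\neq\varnothing$, then $x_{t,s}$ converges strongly to a fixed point of $P_t$ as $s\to0$, see [9, 13]. Under a boundedness assumption and the condition $S\subset\liminf_{t\to0}\operatorname{Fix}P_t$, the iterated limit $\lim_t\lim_s x_{t,s}$ exists weakly [10], and even strongly [14]. The joint limit need not exist [7].

One result of [10] uses neither assumption. Suppose, as we do throughout, that $Pp=p$ and $Qq=q$, and put

$$d=q-p,\qquad v(x)=Qx-Px.\tag{1.3}$$

We call $v(x)$ the *gap* at $x$. By [10, Proposition 2.7],

$$\|v(x_t)\|\le2\|d\|.\tag{1.4}$$

For compositions and averages of two resolvents, the gap at a fixed point is known to be the unique solution of a dual inclusion [4, 12]. These results do not say how the gap moves when the curves (1.2) are unbounded.

We answer this for each of the two parameters, by necessary conditions and constructions which match them. Theorem 2.5 shows that, as $t\to0$, the gap can oscillate arbitrarily fast, although $S$ and every $\operatorname{Fix}P_t$ are singletons. This requires infinitely many dimensions (Proposition 2.2). Theorem 2.7 treats affine mappings. As $s\to0$ the situation is reversed: when $\operatorname{Fix}P_t$ is empty, the gap can diverge already in the plane, but for a constant $f$ it obeys a speed limit. Theorem 2.9 identifies this limit and proves that it is asymptotically the only constraint. To our knowledge these descriptions are new.

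Let us fix some terminology. The ball which replaces (1.4) is

$$B=\{w;\ \|w-d\|\le\|d\|\}=\{w;\ \|w\|^2\le2\langle w,d\rangle\}.\tag{1.5}$$

The *cluster set* of a curve is the set of its strong cluster points. A *continuum* is a nonempty compact connected set. Every continuum $K$ contains a *chain*, by which we mean a sequence $(k_n)$ with cluster set $K$ and $\|k_{n+1}-k_n\|\to0$. To obtain one, visit a finite $1/j$-net of $K$ by steps shorter than $1/j$, for $j=1,2,\dots$

For a Hilbert space $E$, the hyperbolic distance $\varrho$ on $E\times(0,\infty)$ has length element $(\|dw\|^2+dh^2)^{1/2}/h$ and is given by

$$\cosh\varrho\big((w,h),(w',h')\big)=\frac{\|w-w'\|^2+h^2+h'^2}{2hh'}.\tag{1.6}$$

We also need the Kirszbraun–Valentine theorem [11]: a 1-Lipschitz mapping from a subset of a Hilbert space into another Hilbert space has a 1-Lipschitz extension to the whole space. Its use for counterexamples in fixed-point theory goes back at least to [8], and a recent construction from a curve with prescribed scalar products is in [5]. In all our constructions, $C$ is the whole space.

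## 2. Behavior of the gap

**2.1. The hierarchical curve.** The necessary conditions below come from two elementary inequalities.

**Lemma 2.1.** *Let $x,y\in C$, $t\in[0,1]$, and $u=(1-t)p+tq$. Then*

$$t(1-t)\|v(x)-v(y)\|^2+\|P_tx-P_ty\|^2\le\|x-y\|^2,\tag{2.1}$$

$$t(1-t)\|v(x)-d\|^2+\|P_tx-u\|^2\le t(1-t)\|d\|^2+\|x-u\|^2.\tag{2.2}$$

*Proof.* We use nonexpansiveness and the identity

$$(1-t)\|a\|^2+t\|b\|^2=\|(1-t)a+tb\|^2+t(1-t)\|a-b\|^2.$$

For (2.1), take $(a,b)=(Px-Py,Qx-Qy)$. For (2.2), compare the choices $(Px-p,Qx-q)$ and $(x-p,x-q)$. □

Until the end of Section 2.2, assume that each $P_t$, $0<t<1$, has a fixed point $x_t$. By (2.1), the vector $v_t=v(x_t)$ does not depend on the choice of $x_t$. Moreover,

$$Px_t=x_t-tv_t,\qquad Qx_t=x_t+(1-t)v_t.\tag{2.3}$$

**Proposition 2.2.** *The curve $t\mapsto v_t$ is continuous and lies in $B$. Either it vanishes identically or $\inf_t\|v_t\|>0$. If it spans a finite-dimensional space, then it converges as $t\to0$.*

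*Proof.* Inequality (2.2) gives $v_t\in B$. Put $x_0=p$ and $x_1=q$. Since $P_rx_t=x_t+(r-t)v_t$, inequality (2.1) with weight $r\in[0,1]$ yields

$$r(1-r)\|v_t-v(x_r)\|^2\le2(r-t)\langle v_t,x_r-x_t\rangle.\tag{2.4}$$

The cases $r=0$ and $r=1$ read

$$\langle v_t,p\rangle\le\langle v_t,x_t\rangle\le\langle v_t,q\rangle.\tag{2.5}$$

Thus $|\langle v_t,x_r-x_t\rangle|\le R_r\|v_t\|$, where $R_r=\max\{\|x_r-p\|,\|x_r-q\|\}$, and

$$r(1-r)\|v_t-v_r\|^2\le2R_r|r-t|\,\|v_t\|.$$

This proves continuity at each $r\in(0,1)$. It also shows that $v_r=0$ if $\inf_t\|v_t\|=0$.

Suppose that the span $V$ of the curve has finite dimension, and let $y_t=\operatorname{proj}_Vx_t$. By (2.3) and the nonexpansiveness of $Q$,

$$\tfrac12\|(1-t)v_t-(1-r)v_r\|^2\le\langle(1-t)v_t-(1-r)v_r,x_r-x_t\rangle.\tag{2.6}$$

For $0<t<r<1$, we combine (2.6) with (2.4), in which $t$ and $r$ are exchanged, and get

$$0\le(1-r)\langle v_r,x_r-x_t\rangle\le(1-t)\langle v_t,x_r-x_t\rangle\le2R_r\|d\|.\tag{2.7}$$

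Finitely many vectors $v_r$ span $V$, so $y_t$ is bounded as $t\to0$.

Let $(y,w)$ and $(y',w')$ be two cluster points of $(y_t,v_t)$. In the first inequality of (2.7), let $t\to0$ and then $r\to0$ along the corresponding sequences. This gives $\langle w',y'-y\rangle\ge0$, and by symmetry $\langle w,y-y'\rangle\ge0$. Now (2.6) implies $\frac12\|w-w'\|^2\le\langle w-w',y'-y\rangle\le0$. □

*Remark 2.3.* The gap also converges if $x_t$ is bounded as $t\to0$. Indeed, by [10, Proposition 2.3], all weak cluster points of $x_t$ then belong to $S$. Take one of them as $p$, and write (2.6) with $r=0$ and $v_0=Qp-p$. By (2.5), its right-hand side is at most $\langle Qp-p,x_t-p\rangle$, whose upper limit is nonpositive by (1.1). The divergent examples below are therefore necessarily unbounded.

To prove a converse to Proposition 2.2, we need a small curve which carries many linear functionals.

**Lemma 2.4.** *Let $\eta:(0,1]\to(0,\infty)$ be continuous. There is a Lipschitz curve $\beta:(0,1]\to\ell^2$, with $\|\beta(t)\|\le\eta(t)$, such that every smooth function on $(0,1]$ vanishing near $0$ has the form $\langle\beta(\cdot),y\rangle$ with $y\in\ell^2$.*

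*Proof.* Let $\psi_j$ be a Lipschitz function equal to $0$ on $[0,1/(2j)]$ and to $1$ on $[1/j,1]$. The curve

$$\beta^j(t)=\psi_j(t)\big(k^{-2}\sin(k\pi t/2)\big)_{k\ge1}$$

is Lipschitz in $\ell^2$ and vanishes near $0$. Choose $\varepsilon_j>0$ so that $\varepsilon_j\beta^j$ has norm at most $2^{-j}\eta$ and Lipschitz constant at most $2^{-j}$. Let $\beta$ be the orthogonal direct sum of the curves $\varepsilon_j\beta^j$.

A smooth function $\phi$ vanishing on $(0,1/j]$ extends to a smooth function with compact support in $(0,2)$. Its sine coefficients $a_k$ decrease rapidly, and $\phi=\psi_j\phi$ on $(0,1]$. Hence we may take for $y$ the vector whose $j$th block is $(k^2a_k/\varepsilon_j)_k$ and whose other blocks vanish. □

Here is our first main result.

**Theorem 2.5.** *Let $p\ne q$ be points of a Hilbert space $E$. Let $w:(0,1]\to B\cap E$ be continuous with $\inf_t\|w(t)\|>0$, and let $\eta:(0,1]\to(0,\infty)$ be continuous. There are nonexpansive mappings $P,Q$ on $E\oplus\ell^2$ such that $\operatorname{Fix}P=S=\{p\}$, $Qq=q$, each $P_t$ with $0<t<1$ has exactly one fixed point $x_t$, and*

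$$\|Qx_t-Px_t-w(t)\|\le\eta(t)\qquad\forall t\in(0,1).\tag{2.8}$$

*Proof.* We first choose the gaps, then their scalar products with the points $x_r$, and last the mappings. Normalize so that $p=0$ and $\|d\|=1$.

*Step 1: the gaps.* By (1.5), $\inf_t\langle w(t),d\rangle>0$. After moving $w$ slightly towards $d$, smoothing it with a partition of unity, and decreasing $\eta$, we may assume that $w$ is smooth and that, for some $\varepsilon>0$,

$$\langle w(t),d\rangle\ge\varepsilon,\qquad\|w(t)-d\|+\eta(t)<1.$$

Put $v_t=w(t)+\beta(t)$, with $\beta$ from Lemma 2.4. This curve is locally Lipschitz on $(0,1]$ and lies in the interior of $B$. Consequently, there is a smooth function $c_t$ such that

$$\frac t2\|v_t\|^2<c_t<\langle v_t,d\rangle-\frac{1-t}2\|v_t\|^2.\tag{2.9}$$

Both $c_r$ and the continuous function $\delta(r)=rc_r-\frac12r^2\|v_r\|^2$ take their values in $(0,2)$.

*Step 2: the scalar products.* For $0<t<r\le1$ and real numbers $a,b$, set

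$$\Pi=rb-ta-\tfrac12\|rv_r-tv_t\|^2,$$

$$\Theta=(1-t)a-(1-r)b-\tfrac12\|(1-t)v_t-(1-r)v_r\|^2.$$

If $a=\langle v_t,x_r-x_t\rangle$, $b=\langle v_r,x_r-x_t\rangle$, and $P,Q$ are given by (2.3), then

$$\|x_r-x_t\|^2-\|Px_r-Px_t\|^2=2\Pi,\qquad\|x_r-x_t\|^2-\|Qx_r-Qx_t\|^2=2\Theta.\tag{2.10}$$

We therefore look for $a,b$ satisfying

$$\Pi\ge\tfrac12\delta(r)(r-t)^2,\qquad\Theta\ge0.\tag{2.11}$$

Let $L(t)$ be the larger of the Lipschitz constants on $[t,1]$ of $r\mapsto rv_r$ and $r\mapsto(1-r)v_r$. Choose a smooth function $\Lambda\ge1+L^2/2$. The pair

$$a'=b'=(\Lambda(t)+\Lambda(r))(r-t)$$

gives $\Pi,\Theta\ge(r-t)^2$, so it always satisfies (2.11).

A second solution is available when $t$ is much smaller than $r$. Put $A=10/\varepsilon$ and

$$a''=A\langle w(t),d\rangle-c_t,\qquad b''=c_r.$$

Then $8\le a''\le2A$. The vectors $(1-t)v_t$ and $(1-r)v_r$ lie in $B$, which has diameter $2$. For $t\le1/2$, this pair thus gives

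$$\Theta\ge4-2-2=0,\qquad\Pi\ge\delta(r)-(2A+6)t.$$

Choose a smooth function $\kappa$ with $0<\kappa(r)\le\min\{r/2,\ \delta(r)/(4A+12)\}$. Then $(a'',b'')$ satisfies (2.11) whenever $t\le\kappa(r)$.

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Define

$$(a,b)=\chi\big(t/\kappa(r)\big)(a',b')+\big(1-\chi(t/\kappa(r))\big)(a'',b'').$$

Since $\Pi$ and $\Theta$ are affine in $(a,b)$, condition (2.11) holds for all $t<r$. Finally, define $G$ on $(0,1]^2$ by

$$G(t,t)=c_t,\qquad G(t,r)=c_t+a,\qquad G(r,t)=c_r-b\qquad(t<r).$$

Near the diagonal, and on both sides of it, $G(t,r)=c_t+(\Lambda(t)+\Lambda(r))(r-t)$. Hence $G$ is smooth. In addition,

$$G(t,r)=\langle v_t,Ad\rangle,\qquad G(r,t)=0\qquad\text{if }t\le\kappa(r)/2.\tag{2.12}$$

*Step 3: the points and the mapping $Q$.* By (2.12), Lemma 2.4 applies to the smooth function $t\mapsto G(t,r)-A\langle w(t),d\rangle$. So there is $x_r\in E\oplus\ell^2$ with

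$$\langle v_t,x_r\rangle=G(t,r)\qquad\forall t\in(0,1].$$

After a projection, we may assume that $x_r$ belongs to the closed span $V$ of the vectors $v_t$. Define $Px_t$ and $Qx_t$ by (2.3), and set $x_0=0$, $P0=0$, $Qd=d$.

The upper bound in (2.9) gives $\|Qx_t-d\|\le\|x_t-d\|$. Together with (2.10) and (2.11), this shows that $Q$ is well defined and nonexpansive on $\{d\}\cup\{x_t;\ 0<t\le1\}$. Extend it to the whole space. Since $\|x_r\|^2-\|Px_r\|^2=2\delta(r)$, we also have

$$\|Px_r-Px_t\|^2\le\|x_r-x_t\|^2-\delta(r)(r-t)^2\qquad(0\le t<r\le1).\tag{2.13}$$

*Step 4: the mapping $P$.* Let $(r_j)_{j\ge1}$ be dense in $(0,1]$. The function $t\mapsto\langle v_{r_j},x_t\rangle$ is smooth, and it vanishes near $0$ by (2.12). As $\delta$ has a positive minimum on each compact subset of $(0,1]$, there is $\gamma_j\in(0,2^{-j-3}]$ such that

$$\gamma_j\langle v_{r_j},x_r-x_t\rangle^2\le2^{-j}\delta(r)(r-t)^2\qquad(0\le t<r\le1).$$

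The formula

$$|z|^2=\|z\|^2-\sum_j\gamma_j\langle v_{r_j},z\rangle^2-\tfrac12\|z-\operatorname{proj}_Vz\|^2$$

defines a Hilbert norm with $\frac12\|z\|^2\le|z|^2<\|z\|^2$ for $z\ne0$. By (2.13), $\|Px_r-Px_t\|\le|x_r-x_t|$. Extend $P$ as a 1-Lipschitz mapping from $|\cdot|$ to $\|\cdot\|$.

Then $\|Px-Py\|<\|x-y\|$ whenever $x\ne y$, and the same holds for $P_t$ if $t<1$. Thus $\operatorname{Fix}P=\{0\}$, whence $S=\{0\}$, and $\operatorname{Fix}P_t=\{x_t\}$. The gap at $x_t$ is $w(t)+\beta(t)$, which proves (2.8). □

*Example 2.6 (cluster sets).* Let $K\subset B\cap E$ be a continuum with more than one point. If $0\in K$, Proposition 2.2 shows that $K$ is never the cluster set of $v_t$ as $t\to0$. If $0\notin K$, then $\langle\cdot,d\rangle$ has a positive minimum on $K$, so the polygonal curve through a chain of $K$ stays away from $0$. Theorem 2.5, with $\eta(t)=t$, then realizes $K$ as a cluster set. No reparametrization is involved in the theorem. For $E=\mathbb R$ and $d=1$, one may prescribe $w(t)=1+\frac12\sin(e^{1/t})$.

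**2.2. Affine mappings.** The segment $[1/2,3/2]$ just obtained cannot arise from affine mappings, as the next result shows. For continua with more than one point in a finite-dimensional $E$, its two parts give a necessary and sufficient condition. The construction in (ii) is modeled on the divergence of the finite sections of a Jacobi matrix in the indeterminate moment problem [1].

**Theorem 2.7.** (i) *Suppose that $P,Q$ are affine on $C=\mathcal H$, that each $P_t$ has a fixed point, and that $v_t$ is not identically zero. Then the affine hull of the cluster set of $v_t$ as $t\to0$ does not contain $0$.*

(ii) *Let $p,q\in E$, and let $K\subset B\cap E$ be a continuum with more than one point, contained in a closed affine hyperplane of $E$ which misses $0$. There are affine nonexpansive mappings $P,Q$ on $E\oplus\ell^2$ such that $\operatorname{Fix}P=S=\{p\}$, $Qq=q$, each $P_t$ with $0<t<1$ has exactly one fixed point, and the cluster set of $v_t$ as $t\to0$ is $K$.*

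*Proof.* In both parts we take $p=0$.

(i) The symmetric form $\langle(I-P)x,y\rangle+\langle(I-P)y,x\rangle$ is positive semidefinite. Its value at $(x_t,x_t)$ is $2t\langle v_t,x_t\rangle$, which tends to $0$ by (2.5). By the Cauchy–Schwarz inequality, $r\langle v_r,x_t\rangle+t\langle v_t,x_r\rangle\to0$ for fixed $r$. Hence

$$\lim_{t\to0}\langle v_r,x_t\rangle=0.\tag{2.14}$$

Let $[\cdot,\cdot]$ be the analogous form built from the linear part of $I-Q$. Then

$$[d-x_t,d-x_r]=(1-t)\langle v_t,d-x_r\rangle+(1-r)\langle v_r,d-x_t\rangle.\tag{2.15}$$

By (2.5), the vectors $d-x_t$ are bounded in the Hilbert space obtained from this form by quotient and completion.

Suppose that $\sum_j\lambda_jk_j=0$ and $\sum_j\lambda_j=1$ for finitely many cluster points $k_j$. For each $j$, choose a sequence of parameters tending to $0$ along which $v_t\to k_j$ and $d-x_t$ has a weak limit $\zeta_j$ in that space. Put $\zeta=\sum_j\lambda_j\zeta_j$. From (2.14) and (2.15),

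$$[\zeta,d-x_r]=(1-r)\langle v_r,d\rangle.$$

Letting $r$ run along the same sequences gives $[\zeta,\zeta_j]=\langle k_j,d\rangle$, and so $[\zeta,\zeta]=0$. Therefore $\langle v_r,d\rangle=0$ for every $r$. By (1.5), $v_r=0$, a contradiction.

(ii) Choose $\nu\in E$ with $\langle\nu,\cdot\rangle=1$ on $K$. Let $(k_n)$ be a chain of $K$, and let $k_*$ be the midpoint of two distinct points of $K$. As $k_*$ is interior to $B$, there are positive numbers $\varepsilon_n\to0$ such that

$$g_n=(1-1/n)k_n+k_*/n+\varepsilon_ne_n\in B,$$

where $(e_n)$ is the standard basis of $\ell^2$. The vectors $g_n$ are linearly independent. Let $V_n$ be the span of the first $n$ of them and $V$ the closed span of all of them. Let $(z_n)$ be their Gram–Schmidt orthonormalization, and put $d_0=\operatorname{proj}_Vd$.

Define a linear mapping $N:\bigcup_nV_n\to V$ by

$$\langle Ng_i,g_j\rangle=\begin{cases}\langle d,g_j\rangle,&j\le i,\\ \langle g_i,g_j\rangle-\langle d,g_i\rangle,&j>i.\end{cases}\tag{2.16}$$

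Such a vector $Ng_i$ exists: add a suitable combination of $e_1,\dots,e_i$ to $g_i-\langle d,g_i\rangle\nu$, and project onto $V$. For a finite sum $z=\sum_i\lambda_ig_i$, we have

$$\langle Nz,z\rangle=\tfrac12\|z\|^2+\sum_i\lambda_i^2\big(\langle d,g_i\rangle-\tfrac12\|g_i\|^2\big)\ge\tfrac12\|z\|^2.\tag{2.17}$$

Let $M$ be the diagonal operator $Mz_n=\mu_nz_n$ on its natural domain $D\subset V$. Here $(\mu_n)$ is increasing and $\mu_n\ge2^n(1+\|Nz_n\|)$. Its growth will be fixed at the end. The operator $NM^{-1}$ extends to a compact operator on $V$. This extends $N$ to $D$, and (2.17) persists. The operator $L_t=tM+(1-t)N$ is injective, so it maps $D$ onto $V$ by the Fredholm alternative.

By (2.17), $Nz\mapsto Nz-z$ is a well-defined nonexpansive linear mapping on $N(D)$. Extend it to an operator $U$ of norm at most $1$, equal to $0$ on $V\cap N(D)^\perp$ and to the identity on $V^\perp$. Set

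$$P=(I-M^{-1})\operatorname{proj}_V,\qquad Qx=d+U(x-d),\qquad v_t=L_t^{-1}d_0,\qquad x_t=tMv_t.$$

Since $d-x_t=(d-d_0)+(1-t)Nv_t$, the relations (2.3) hold. Since $\|Px\|<\|x\|$ for $x\ne0$, the fixed points of $P$ and $P_t$ are unique.

It remains to locate $v_t$. By (2.16), $Ng_n-d_0\perp V_n$ and

$$\langle Ng_n-d_0,g_{n+1}\rangle=\langle g_n,g_{n+1}\rangle-\langle d,g_n+g_{n+1}\rangle\le0.$$

Thus the function $g\mapsto\langle Ng-d_0+t\mu_{n+1}g,z_{n+1}\rangle$ is nonpositive at $g_n$ and positive at $g_{n+1}$. Let $g$ be a zero of it on the segment $[g_n,g_{n+1}]$. Then

$$L_t(g-v_t)=(I-\operatorname{proj}_{V_{n+1}})(Ng-d_0)+t\,(M\operatorname{proj}_{V_n}g-Ng).$$

The two terms have norms at most $C_n$ and $t\mu_nC_n$, where $C_n$ depends neither on $t$ nor on the sequence $(\mu_j)$. Take the scalar product with $z=g-v_t$, and use

$$\langle L_tz,z\rangle\ge\max\big\{\tfrac12\|z\|^2,\ t\mu_{n+2}\|z-\operatorname{proj}_{V_{n+1}}z\|^2\big\}.$$

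We obtain $\|g-v_t\|\le2C_n\big(t\mu_n+(t\mu_{n+2})^{-1/2}\big)$. Put $t_n=(\mu_n\mu_{n+1})^{-1/2}$. For $t_{n+1}\le t\le t_n$, this bound is at most

$$2C_n\big((\mu_n/\mu_{n+1})^{1/2}+(\mu_{n+1}/\mu_{n+2})^{1/4}\big),$$

which tends to $0$ if $(\mu_n)$ grows fast enough. Hence $\sup_{t_{n+1}\le t\le t_n}\|v_t-k_n\|\to0$, and the cluster set is $K$. □

**2.3. The viscosity net.** We now fix $t\in(0,1)$ and allow $\operatorname{Fix}P_t$ to be empty. The net $x_{t,s}$ still exists, and it depends continuously on $s$. Write $v_{t,s}=v(x_{t,s})$ and

$$\theta=\sqrt{t(1-t)},\qquad u=(1-t)p+tq,\qquad\sigma=\frac s{1-s},\qquad\tanh\tau=1-s.$$

Thus $s\to0$ corresponds to $\tau\to\infty$, and $1/\sinh^2\tau=2\sigma+\sigma^2$. We first measure the influence of the contraction.

**Lemma 2.8.** *Let $f$ have Lipschitz constant $\alpha<1$, and let $\xi,y\in C$ satisfy $y=s\xi+(1-s)P_ty$. With $R=\|f(y)-\xi\|/(1-\alpha)$, one has*

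$$\|x_{t,s}-y\|\le R,\qquad\|v_{t,s}-v(y)\|\le\frac R{2\theta\sinh\tau}.$$

*Proof.* Put $z=x_{t,s}-y$ and $b=f(x_{t,s})-\xi$. Subtracting the two equations gives $\|z\|\le\|b\|$. Since $\|b\|\le\alpha\|z\|+\|f(y)-\xi\|$, we get $\|b\|\le R$. Moreover, $P_tx_{t,s}-P_ty=z+\sigma(z-b)$. By (2.1),

$$\theta^2\|v_{t,s}-v(y)\|^2\le2\sigma\langle z,b-z\rangle\le\frac\sigma2\|b\|^2\le\frac{R^2}{4\sinh^2\tau}.\qquad\square$$

In particular, the gaps produced by two constant mappings $f$ differ by $O(\sqrt s)$. We therefore single out $f\equiv u$, and define the *height* of the net by

$$h_{t,s}=\frac{\|x_{t,s}-u\|}{\theta\sinh\tau}.$$

It is positive unless $P_tu=u$, in which case the net is constant. Consider the half-ball over $B$,

$$\Omega=\{(w,h);\ h>0,\ \|w-d\|^2+h^2\le\|d\|^2\}.$$

For $d\neq0$, it is a half-space for the distance (1.6). Our second main result is an inequality of Schwarz–Pick type, together with its converse. The comparison of two regularized solutions in part (i) is of the kind used for Yosida approximations in [2, 6]. What we add is its hyperbolic form and part (ii).

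**Theorem 2.9.** (i) *If $f\equiv u$ and $P_tu\neq u$, then $\tau\mapsto(v_{t,s},h_{t,s})$ is a 1-Lipschitz mapping from $(0,\infty)$ into $(\Omega,\varrho)$.*

(ii) *Conversely, let $p\neq q$ belong to a Hilbert space $E$, and let $\tau\mapsto(w_\tau,\bar h_\tau)$ be a 1-Lipschitz mapping from $(0,\infty)$ into $(\Omega,\varrho)$, with $w_\tau\in E$. On $E\oplus\mathbb Re$, where $\|e\|=1$, there are nonexpansive mappings $P$ and $Q$, fixing all points of $p+\mathbb R_+e$ and $q+\mathbb R_+e$ respectively, such that for $f\equiv u$,*

$$\|v_{t,s}-w_\tau\|+|h_{t,s}-\bar h_\tau|\le\frac{3\,|1-2t|\,\|d\|}{\theta\sinh\tau}\qquad\forall s\in(0,1).\tag{2.18}$$

*If $\bar h_\tau\to0$ as $\tau\to\infty$, then $v_{t,s}-w_\tau\to0$ for every contraction $f$.*

*Proof.* (i) Put $z=(x_{t,s}-u)/(\theta\sinh\tau)$ and $h=\|z\|=h_{t,s}$. By (1.2),

$$x_{t,s}-u=\theta z\sinh\tau,\qquad P_tx_{t,s}-u=\theta z\cosh\tau.$$

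Hence (2.2) says precisely that $(v_{t,s},h)\in\Omega$. Let primes refer to a second value of $s$. Substituting in (2.1) and expanding, we find

$$\|v_{t,s}-v_{t,s'}\|^2+h^2+h'^2\le2\langle z,z'\rangle\cosh(\tau-\tau')\le2hh'\cosh(\tau-\tau').$$

By (1.6), this is the assertion.

(ii) Translate so that $u=0$, that is, $p=-td$ and $q=(1-t)d$. Put

$$c=(1-2t)d,\qquad\xi_\tau=c+(t-\tfrac12)w_\tau,\qquad y_\tau=\xi_\tau+(\theta\bar h_\tau\sinh\tau)e.$$

Let $P$ and $Q$ be the identity on their respective half-lines, and prescribe

$$Py_\tau=c-\tfrac12w_\tau+(\theta\bar h_\tau\cosh\tau)e,\qquad Qy_\tau=c+\tfrac12w_\tau+(\theta\bar h_\tau\cosh\tau)e.$$

Since $\frac14-(t-\frac12)^2=\theta^2$, we have

$$\|Py_\tau-Py_{\tau'}\|^2-\|y_\tau-y_{\tau'}\|^2=\theta^2\big(\|w_\tau-w_{\tau'}\|^2+\bar h_\tau^2+\bar h_{\tau'}^2-2\bar h_\tau\bar h_{\tau'}\cosh(\tau-\tau')\big)\le0.$$

For $\lambda\ge0$, a similar expansion gives

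$$\|Py_\tau-p-\lambda e\|^2-\|y_\tau-p-\lambda e\|^2=\theta^2\big(\|w_\tau-d\|^2+\bar h_\tau^2-\|d\|^2\big)-2\lambda\theta\bar h_\tau\exp(-\tau)\le0.$$

Both identities remain true with $(Q,q)$ in place of $(P,p)$. Thus $P$ and $Q$ are well defined and have nonexpansive extensions to the whole space.

By construction,

$$v(y_\tau)=w_\tau,\qquad y_\tau=s\xi_\tau+(1-s)P_ty_\tau,\qquad\|\xi_\tau\|=|1-2t|\,\|d-\tfrac12w_\tau\|\le|1-2t|\,\|d\|.$$

For $f\equiv0$, Lemma 2.8 applies with $R=\|\xi_\tau\|$. It bounds the first term of (2.18) by $\|\xi_\tau\|/(2\theta\sinh\tau)$. It also gives $\big|\|x_{t,s}\|-\theta\bar h_\tau\sinh\tau\big|\le2\|\xi_\tau\|$, and (2.18) follows.

For an arbitrary contraction, $R=O(1+\bar h_\tau\sinh\tau)$. Hence $\|v_{t,s}-w_\tau\|=O(\bar h_\tau+1/\sinh\tau)$, which proves the last assertion. □

*Example 2.10 (a periodic gap).* Take $E=\mathbb R$, $d=1$, and $t=1/2$. The curve $w_\tau=1+\frac12\sin\tau$, $\bar h_\tau=\frac12$, lies in $\Omega$ and has hyperbolic speed at most $1$. So there are nonexpansive mappings of the plane, each with a fixed point, whose gap for $f\equiv u$ is exactly

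$$v_{1/2,s}=\Big(1+\tfrac12\sin\big(\tfrac12\log\tfrac{2-s}s\big),\,0\Big).$$

In finite dimension, we can list the possible cluster sets for an arbitrary contraction, without enlarging the space.

**Corollary 2.11.** *Let $C=\mathcal H$ have finite dimension. Fix $p,q\in\mathcal H$, $t\in(0,1)$, a contraction $f$, and a set $K$ with more than one point. The following are equivalent:*

(a) *$K$ is the cluster set of $v_{t,s}$ as $s\to0$, for some nonexpansive $P,Q$ with $Pp=p$ and $Qq=q$;*

(b) *$K$ is a continuum contained in the intersection of $B$ with a hyperplane through the origin.*

*Proof.* Assume (a). For $x=x_{t,s}$ we have $P_tx=x+\sigma(x-f(x))$, and

$$2\langle x-f(x),x-u\rangle\ge(1-\alpha)\|x-u\|^2-\frac{\|f(u)-u\|^2}{1-\alpha}.$$

Therefore (2.2) yields

$$\theta^2\|v_{t,s}-d\|^2+\sigma(1-\alpha)\|x_{t,s}-u\|^2\le\theta^2\|d\|^2+O(\sigma).$$

The gap is thus a bounded continuous curve near $s=0$, and $K$ is a continuum in $B$. Also $x_{t,s}-P_tx_{t,s}\to0$, so that

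$$(I-P)x_{t,s}-tv_{t,s}\longrightarrow0,\qquad(I-Q)x_{t,s}+(1-t)v_{t,s}\longrightarrow0.\tag{2.19}$$

If the net were bounded as $s\to0$, then $P_t$ would have a fixed point and $K$ would be a singleton. Hence, along some sequence $s\to0$, we have $\|x_{t,s}\|\to\infty$, $x_{t,s}/\|x_{t,s}\|\to e$, and $v_{t,s}\to w$. The monotonicity of $I-P$ and $I-Q$ gives, in the limit,

$$\langle y-Py,e\rangle\le t\langle w,e\rangle,\qquad\langle y-Qy,e\rangle\le-(1-t)\langle w,e\rangle\qquad\forall y\in\mathcal H.$$

Taking $y=p$ and $y=q$ shows that $\langle w,e\rangle=0$. Taking next $y=x_{t,s}$ and using (2.19), we find that every point of $K$ is orthogonal to $e$.

Assume (b), and write the hyperplane as $E=e^\perp$ with $\|e\|=1$. A translation of the variable $x$ does not change the gaps, so we may suppose that $\langle p,e\rangle\ge0$ and $\langle q,e\rangle\ge0$. Let $p',q',d'$ be the projections of $p,q,d$ onto $E$. By (1.5), $B\cap E$ is the ball of $E$ associated with $p',q'$, and $d'\ne0$.

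Let $(k_n)$ be a chain of $K$. The polygonal path with vertices

$$(1-1/n)(k_n,0)+(1/n)(d',\|d'\|)$$

lies in the half-ball over $B\cap E$, and its cluster set is $K\times\{0\}$. Its hyperbolic length is locally finite, and is infinite because the height tends to $0$. Parametrize it by hyperbolic arc length and apply Theorem 2.9(ii) to $p',q'$. The resulting mappings fix $p$ and $q$, and their gap has cluster set $K$. □

**Conclusion.** As $t\to0$, estimate (1.4) improves to convergence of the gap in finite dimension and along bounded curves. In general Hilbert spaces, the only constraints that survive arbitrarily small errors near $t=0$ are continuity, membership in $B$, and the alternative between vanishing identically and staying away from zero. As $s\to0$ with $t$ fixed and $f$ constant, the constraint is a hyperbolic speed limit. We have not determined the exact speed limit for nonconstant contractions, nor the cluster sets of affine pairs whose affine hull misses the origin while its closure contains it.
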